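\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3.1cm,vmargin=3.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\mini}{minimize}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title[Iterations versus Monte Carlo draws]{Iterations versus Monte Carlo Draws in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stochastic optimization, oracle complexity, Monte Carlo batch size, cutting plane methods}

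\begin{abstract}
We study the minimization of a convex function of $d$ variables, to accuracy $\eps$ over a domain of radius $R$, from unbiased Monte Carlo draws of its gradient with variance $\sigma^2$. As in stochastic algorithms for regularized precision matrices, each point visited reveals the exact value of the objective, and we count points and draws separately. With exact gradients $\tO(d)$ points suffice, with only logarithmic dependence on the Lipschitz constant. For well-behaved objectives about $s^2$ draws suffice, where $s=\sigma R/\eps$. We prove that the two guarantees cannot be combined: a method that visits $\tO(d)$ points needs $\tOm(ds^2)$ draws, as many as it takes to estimate every gradient from scratch. In general $\tOm(ds^{1/4})$ oracle calls are necessary for $s$ up to nearly $d$. This gives a negative answer to the question of Marsden, O'Carroll, Sidford and Zhang whether $\tO(s^2+d)$ calls suffice. In the other direction, we improve the upper bound from $\tO(ds^2)$ to $\tO(s^2+ds)$ without function values, and to $\tO(s^2+ds^{2/3})$ with them.
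\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We consider the convex optimization problem
\begin{equation}\label{prob}
\mini_{\theta\in K}\;\;\phi(\theta),
\end{equation}
where $K\subset\R^d$ is a known convex body contained in a ball of radius $R$, and $\phi$ is convex and $L$-Lipschitz. The gradient of $\phi$ is too expensive to compute, but we can simulate unbiased estimates of it with variance at most $\sigma^2$. We seek a point whose value is within $\eps$ of the minimum. Our interest is in badly conditioned problems, where $L$ is so large that only a logarithmic dependence on it is acceptable. We first describe the example behind our cost model, and then the question.

\subsubsection*{Regularized precision matrices --- factorizations and draws}
Atchad\'e, Mazumder and Chen \cite{AMC15} minimize
\[
\phi(\theta)=-\log\det\theta+\operatorname{Tr}(\theta S)+g_\alpha(\theta)
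\]
over positive definite $p\times p$ matrices, where $S$ is a sample covariance matrix and $g_\alpha$ is the elastic net penalty. They replace the term $\theta^{-1}$ in the gradient by an average of matrices $zz'$ with $z\sim N(0,\theta^{-1})$. Two features of this scheme are absent from the usual model of stochastic optimization. First, moving to a new point costs a Cholesky factorization, of order $p^3$, whereas a further draw at the same point costs only order $p^2$. Second, the factorization yields $\log\det\theta$. So the objective is known \emph{exactly} at every point visited, although its gradient is not.

The gradient in this example is unbounded on the positive definite cone, and the guarantees of \cite{AMC15} deteriorate with the squared condition number. Their main algorithm also discards its draws after each iteration, and in \cite[Section 4.3]{AMC15} they ask how information can be passed from one iteration to the next. We study the general form of these two concerns. If the number of iterations is to be insensitive to conditioning, how much of the Monte Carlo effort can the iterations share?

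\subsubsection*{From well conditioned to badly conditioned problems}
Put $s=\sigma R/\eps$. About $s^2$ draws give a single gradient to the natural precision $\eps/R$. For dimension-free methods, the same number of draws is enough for the \emph{entire} optimization. The subgradient method and the accelerated gradient method, run with suitable batches, keep their noiseless iteration counts and need only $O(s^2)$ additional draws \cite{NY83,Lan12,DGSX12}. The deterministic cost and the statistical cost simply add.

The third classical rate is that of the center of gravity method, which needs $O(d\log(LR/\eps))$ exact gradients \cite{NY83}. It is the only one of the three that is insensitive to conditioning. Estimating each of these gradients separately takes $\tO(ds^2)$ draws, and this is the best general bound we know of \cite[Corollary 4]{MOSZ25}; see also \cite{SZ23}. Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ25} prove that the costs add here too, giving $\tO(s^2+d)$, when the noise is spread evenly over all directions. They ask whether a bound on the variance is enough \cite[Open Problem 1]{MOSZ25}. We show that it is not, even when exact values are supplied. Further related work is discussed in Appendix~\ref{app:related}.

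\subsection{Organization of the paper}
Section~\ref{sec:outline} summarizes the results and defines the oracle model. The lower bound is in Section~\ref{sec:lower} and the algorithms are in Section~\ref{sec:upper}. Section~\ref{sec:ridge} treats objectives with a ridge term. Section~\ref{sec:proofs} contains the proofs, apart from three technical lemmas in Appendix~\ref{app:tech}.

\section{Outline of the paper and our contributions}\label{sec:outline}

Write $T$ for the number of points visited and $N$ for the total number of draws. In this overview $s\ge1$, and logarithmic factors are omitted.

\subsubsection*{Lower bounds}
Our main result, Theorem~\ref{thm:lower}, is the tradeoff
\[
T\le dt\quad\Longrightarrow\quad N\gtrsim ds^2/t^7,\qquad 1\le t\lesssim d^{1/4}.
\]
At $t=1$ this is optimal. A method that keeps the noiseless iteration count needs $ds^2$ draws, so no way of recycling draws saves more than logarithmic factors. The noise in the hard instance is Gaussian, with a known covariance that does not depend on the point. If points and draws are charged equally and $s=\sqrt d$, the cost is at least $d^{9/8}$, whereas additivity would predict $d$.

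The instance is a narrow valley whose direction is hidden by the noise. The rest of the objective can be seen only from the valley floor, and it forces the algorithm to make about $t$ turns. After each turn the floor has to be found again, at a cost of nearly $d$ points. We borrow this architecture, a steep random matrix term in front of Nemirovski's function \cite{Nem94}, from the memory lower bound of Marsden, Sharan, Sidford and Valiant \cite{MSSV22}. There the algorithm sees the rows of the matrix but cannot store them. Here memory is unlimited, and we show that noise in a few coordinates keeps the rows hidden, even from exact function values.

\subsubsection*{Stochastic algorithms}
Sharing does become possible when more points are allowed. For $1\le t\le d$, Theorem~\ref{thm:upper} gives methods with $T\lesssim dt$ and
\[
N\lesssim dt+s^2+ds^2/t\ \ \text{without values},\qquad
N\lesssim dt+s^2+ds^2/t^2\ \ \text{with values}.
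\]
They combine many steps with a small batch and about $d$ steps with a large one. For the total number $T+N$ of oracle calls, the picture is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & earlier \cite{NY83,MOSZ25} & this paper\\ \hline
lower bound, without values & $s^2+d$ & $s^2+ds^{1/4}$\\
upper bound, without values & $ds^2$ & $s^2+ds$\\
upper bound, with values & & $s^2+ds^{2/3}$\\ \hline
\end{tabular}
\end{center}

\subsubsection*{Scope}
The bounds agree when $T$ is of order $d$. Without values they also agree on the total number of calls when $s\ge d$. In between the exponents do not match, and we leave the exact tradeoff open. The lower bound concerns the class of all convex objectives. It does not apply to a method that exploits the explicit formula of a particular objective, such as the graphical lasso. We count oracle calls only, and make no claim about running time.

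\subsection{Notation}\label{sec:notation}
The Euclidean norm is $|\cdot|$, and $P_U$ is the orthogonal projection on a subspace $U$. The letters $c,C$ denote positive absolute constants. We write $\hat\theta$ for a minimizer of Problem~\eqref{prob}, and
\[
s=\sigma R/\eps,\qquad \ell=LR/\eps .
\]
The symbols $\tO$ and $\tOm$ hide powers of the logarithms of $d$, $s$ and $\ell$.

An algorithm is a randomized rule that repeatedly takes one of two actions.
\begin{itemize}
\item It \emph{opens} a point $\theta$ and is told $\phi(\theta)$.
\item It requests a \emph{draw} at any point $\theta$ opened earlier. It receives a fresh random vector $G$, whose law depends only on $\theta$, with
\[
\E G=\phi'(\theta)\in\partial\phi(\theta),\qquad \E|G-\phi'(\theta)|^2\le\sigma^2 .
\]
\end{itemize}
A \emph{$(T,N)$-algorithm} opens at most $T$ points and requests at most $N$ draws, whatever answers it receives. It \emph{succeeds} if its output $\theta$ satisfies $\phi(\theta)\le\phi(\hat\theta)+\eps$. It is \emph{value-free} if it ignores the values. A method making $Q$ calls to the usual stochastic gradient oracle is thus a value-free $(Q,Q)$-algorithm.

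Our algorithms open only interior points of $K$. In Theorem~\ref{thm:lower} we are more generous, so as to cover the formulation of \cite{MOSZ25}. There $K$ is a ball, $\phi$ is $L$-Lipschitz on $\R^d$ with a global minimizer in $K$, and the opened points and the output may lie anywhere.

\section{A lower bound for Problem~\eqref{prob}}\label{sec:lower}

We begin with the hard instance. By rescaling, take $R=4$, $\eps=1/2$ and $\sigma=s/8$. Let $t$ be an integer with
\begin{equation}\label{range}
2\le t\le c\,(d/\log d)^{1/4}.
\end{equation}
With $C_1$ a large absolute constant, set
\[
r=t^{-3/2},\qquad m=\lceil C_1t^4\log d\rceil,\qquad n=d-m,\qquad \vartheta=100/r,\qquad B=10\vartheta\sqrt n .
\]
The constant $c$ in \eqref{range} is chosen after $C_1$. We take it small enough that $m\le d/2$ and that $d$ is large.

Write $\theta=(a,b)\in\R^m\times\R^n$. Let $v_1,\dots,v_t$ be a uniformly random orthonormal family in $\R^m$. Independently, let $M$ be an $n\times m$ matrix with independent rows $M_i\sim N(0,\vartheta^2I_m)$. Define the \emph{pieces}
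\begin{equation}\label{pieces}
\begin{aligned}
h_j(\theta)&=\frac1t\Big(\frac{\ip{v_j}{a}}{r}-j\Big), && 1\le j\le t,\\
w_i^{\pm}(\theta)&=\pm\big(Bb_i-\ip{M_i}{a}\big)-2, && 1\le i\le n,\\
o(\theta)&=2\sqrt t\,(|\theta|-3)-2 .
\end{aligned}
\end{equation}
Subtract from each piece an \emph{offset} in $[0,1/(10t)]$, and let $\phi$ be the maximum of the results. The offsets are arbitrary and fixed. They are used only to obtain differentiable instances.

The \emph{label} of $\theta$ is the first piece, in a fixed order, that attains the maximum at $\theta$. A draw at $\theta$ is the gradient of that piece plus $(z,0)$, where $z\sim N(0,(\sigma^2/m)I_m)$. Its variance is $\sigma^2$. The piece $o$ is far below the maximum near the origin, so its kink there plays no role.

\begin{lemma}\label{lem:valid}
The set $\{\phi\le-1.4\}$ lies in the ball of radius $4$. With probability at least $0.98$, the function $\phi$ is $11\vartheta\sqrt n$-Lipschitz and there is a point $\theta^\circ$ with $|\theta^\circ|\le3$ and $\phi(\theta^\circ)\le-2$.
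\end{lemma}
\begin{proof} See Section~\ref{pf:valid}. \end{proof}

Now run a $(T,N)$-algorithm on $\phi$. We may assume that it opens exactly $T$ points, and we regard its output as point number $T+1$. For $1\le j<t$, let $\tau_j$ be the number of the first point whose label is $h_i$ for some $i>j$, with $\tau_j=\infty$ if there is none. Denote that point by $(a^j,b^j)$. Let $\mathcal E$ be the event that, for all $1\le j<t$, we have $\tau_j<\infty$ and
\begin{gather}
|a^j|\le8,\qquad \dist\big(a^j,\spn(a^1,\dots,a^{j-1})\big)\ge r/2,\label{turns}\\
\|Bb^j-Ma^j\|_\infty\le2 .\label{floor}
\end{gather}
On $\mathcal E$ the algorithm has predicted the product of $M$ with $t-1$ well separated vectors. The next two lemmas show that this is necessary for success, and that it is expensive.

\begin{lemma}\label{lem:chain}
Suppose that $T+1\le d^2$. The probability that the output satisfies $\phi\le-1.4$ while $\mathcal E$ fails is at most $0.01$.
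\end{lemma}
\begin{proof} See Section~\ref{pf:chain}. \end{proof}

\begin{lemma}\label{lem:wall}
Suppose that $T+1\le dt/(32\log d)$ and $N\le n\sigma^2/(4m\vartheta^2)$. Then $\PP(\mathcal E)\le e^{-dt/16}$.
\end{lemma}
\begin{proof} See Section~\ref{pf:wall}. \end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let the integer $t$ satisfy \eqref{range}, let $s>0$, and let $\ell\ge Ct^{3/2}\sqrt d$. If a $(T,N)$-algorithm succeeds with probability at least $1/2$ on every instance of Problem~\eqref{prob} with these parameters, then
\begin{equation}\label{tradeoff}
T\ge\frac{c\,dt}{\log d}\qquad\text{or}\qquad N\ge\frac{c\,ds^2}{t^7\log d}.
\end{equation}
For a value-free algorithm, \eqref{tradeoff} holds even if success is required only for continuously differentiable $\phi$.
\end{theorem}
\begin{proof} See Section~\ref{pf:lower}. \end{proof}

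\begin{corollary}\label{cor:lower}
Let $\ell\ge d$. There is an absolute constant $c'>0$ such that every algorithm as in Theorem~\ref{thm:lower} satisfies the following.
\begin{enumerate}
\item If $T\le Ad$, where $1\le A\le c'd^{1/4}/\log^{5/4}d$, then $N\ge c'ds^2/(A^7\log^8d)$.
\item If $16\le s\le c'd/\log d$, then $\max(T,N)\ge c'ds^{1/4}/\log d$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $t=\lceil 2A\log d/c\rceil$ for the first claim and $t=\lfloor s^{1/4}\rfloor$ for the second. If $c'$ is small, then \eqref{range} holds and $d$ is large. In particular $Ct^{3/2}\sqrt d\le Cd^{7/8}\le\ell$.
\end{proof}

We record three consequences.

\smallskip
$\bullet$ \emph{Failure of additivity}. With $s=\sqrt d$ and $\ell=d$, at least $c'd^{9/8}/\log d$ stochastic gradient calls are needed, whereas $\tO(s^2+d)=\tO(d)$. This answers \cite[Open Problem 1]{MOSZ25} in the negative.

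\smallskip
$\bullet$ \emph{Burn-in}. More generally, a bound of the form $\tO(s^2+d^\gamma)$ requires $\gamma\ge8/7$. To see this, take $s=d^{\gamma/2}$.

\smallskip
$\bullet$ \emph{Batch size}. A method with $\tO(d)$ iterations needs batches of average size $\tOm(s^2)$. Additivity would have allowed batches smaller by a factor of $d$.

\section{Stochastic algorithms with two batch sizes}\label{sec:upper}

In this section we rescale so that $R=\eps=1$ and $K$ lies in the unit ball centered at the origin. We assume that $s,\ell\ge1$, and put $\Lambda=\log(2d\ell s)$.

The algorithms maintain a log-concave density $\rho_k$ on $K$. Let $\mu_k$ be its mean, and let $\|y\|_k$ be the standard deviation of $\ip{y}{u}$ when $u\sim\rho_k$. At each iteration we test whether the gradient near $\mu_k$ is large in this norm. If it is small, we \emph{tilt} the density by a linear function. The noise then enters linearly and averages out over the iterations, so a small batch is enough. If it is large, we pay for a large batch and make a soft \emph{cut}, which removes a constant fraction of the mass. A volume argument limits the number of cuts to $O(d\Lambda)$. The idea of updating a log-concave density at its centroid is taken from Paes Leme, Podimata and Schneider \cite{PPS22}.

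Fix an integer $1\le t\le d$. With $C_2$ a large absolute constant, set
\[
H=\lceil C_2d\Lambda\rceil,\qquad J=50tH,\qquad \eta=\frac1{500t},\qquad \beta=\frac1{3000},\qquad N_0=\Big\lceil\frac{64s^2}{dt}\Big\rceil .
\]
Let $q$ be the least odd integer that is at least $8\log(100(J+H))$. An \emph{$N'$-average} is the average of $N'$ fresh draws at the current point.

\begin{algorithm}[\textbf{Tilt or cut}]\label{alg1}
Set $N_1=\lceil10^{10}s^2/t\rceil$ and $\rho_0(u)\propto e^{-d|u|^2/2}$ on $K$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $0<\delta_k\le\beta/(\ell\sqrt d)$ such that $\mu_k+[-2\delta_k,2\delta_k]^d$ lies in the interior of $K$. Open a uniformly random point $\theta_k\in\mu_k+[-\delta_k,\delta_k]^d$.
\item Take $q$ independent $N_0$-averages, and compute the median of their norms $\|\cdot\|_k$.
\item If the median is at most $\sqrt t$, \emph{tilt}. Take a new $N_0$-average $G_k$ and set
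\[
\rho_{k+1}(u)\propto\rho_k(u)\exp\big(-\eta\ip{G_k}{u-\mu_k}\big).
\]
\item Otherwise, \emph{cut}. Take an $N_1$-average $G_k$, put $g_k=G_k$, and set
\[
\rho_{k+1}(u)\propto\rho_k(u)\exp\big(-25\,t^{-1/2}\max\{\ip{g_k}{u-\mu_k},0\}\big).
\]
\item If $J$ tilts have been made, return the average of the points $\theta_k$ at which they were made. If $H$ cuts have been made, stop and return $\mu_0$.
\end{enumerate}
\end{algorithm}

\subsection{Sharing exact derivatives across iterations}
A cut does harm only through the component of its error along $\hat\theta-\mu_k$. Exact values give us directional derivatives, so we can remove the error along a few directions. We do not know $\hat\theta$, and the noise may change from point to point. It turns out to be enough to use the directions of the noise seen at recent cuts.

\begin{algorithm}[\textbf{Tilt or cut, with values}]\label{alg2}
Run Algorithm~\ref{alg1} with $N_1=\max\{N_0,\lceil10^{10}s^2/t^2\rceil\}$. Group the cuts into consecutive blocks of $t$ cuts each, and in Step 4 compute $g_k$ as follows.
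\begin{enumerate}
\item Take two independent $N_1$-averages $G_k$ and $G_k'$, and put $W_k=G_k-G_k'$.
\item Let $V_k$ be the span of $\mu_k$ and of the vectors $\mu_i,W_i$ from the earlier cuts $i$ in the current block. Let $\Pi_k=I-P_{V_k}$.
\item With $\xi_k=\beta\delta_k/(100\,d^{5/2}\ell(J+H))$, set
\[
g_k=\Pi_kG_k+\sum_{v}\frac{\phi(\theta_k+\xi_kv)-\phi(\theta_k)}{\xi_k}\,v,
\]
where $v$ runs over an orthonormal basis of $V_k$.
\end{enumerate}
\end{algorithm}

Within a block the vectors $\Pi_kW_k$ are mutually orthogonal, so they cannot all be aligned with $\hat\theta$. This is what allows $N_1$ to be smaller by a factor of $t$.

\begin{theorem}\label{thm:upper}
On every instance of Problem~\eqref{prob}, and for every integer $1\le t\le d$, Algorithms~\ref{alg1} and~\ref{alg2} succeed with probability at least $0.9$. Each opens at most $Cdt\Lambda$ points. Algorithm~\ref{alg1} is value-free. The numbers of draws are at most
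\[
C\Big(dt+s^2+\frac{ds^2}{t}\Big)\Lambda^2\qquad\text{and}\qquad C\Big(dt+s^2+\frac{ds^2}{t^2}\Big)\Lambda^2,
\]
respectively.
\end{theorem}
\begin{proof} See Section~\ref{pf:upper}. \end{proof}

\begin{corollary}\label{cor:upper}
Problem~\eqref{prob} can be solved with probability $0.9$ using $O((s^2+ds)\Lambda^2)$ oracle calls without values, or $O((s^2+ds^{2/3})\Lambda^2)$ calls with values.
\end{corollary}
\begin{proof}
Take $t=\min\{d,\lceil s\rceil\}$ in Algorithm~\ref{alg1} and $t=\min\{d,\lceil s^{2/3}\rceil\}$ in Algorithm~\ref{alg2}.
\end{proof}

$\bullet$ \emph{Optimality with few points}. Taking $t=1$ matches Corollary~\ref{cor:lower}(1). So for $\ell\ge d$ with $\ell$ and $s$ polynomial in $d$, the optimal number of draws with $\tO(d)$ points is $ds^2$, up to logarithmic factors.

\smallskip
$\bullet$ \emph{Optimality at high accuracy}. Value-free algorithms need $\Omega(s^2)$ draws; see \cite[Section 1]{MOSZ25}. Hence Algorithm~\ref{alg1} is optimal up to $\Lambda^2$ when $s\ge d$. In this range it improves the bound $\tO(ds^2)$ by a full factor of $d$.

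\section{Special Case: Objectives with a ridge term}\label{sec:ridge}

The elastic net contains a ridge term, which makes the objective strongly convex. This does not restore additivity. It only changes the parameter that measures the noise.

\begin{corollary}\label{cor:ridge}
Consider instances in which $\phi$ is $\lambda$-strongly convex and $L$-Lipschitz on $K$. Suppose that $s_\lambda=\sigma/\sqrt{\lambda\eps}\ge1$.
\begin{enumerate}
\item If $R=0.8\sqrt{\eps/\lambda}$, the tradeoff \eqref{tradeoff} holds for this class with $s_\lambda$ in place of $s$, under the same conditions on $t$ and $\ell$.
\item For any $R$, the bounds of Theorem~\ref{thm:upper} for Algorithm~\ref{alg2} can be achieved with $s_\lambda$ in place of $s$, up to a factor of $O(\Lambda^2)$.
\end{enumerate}
\end{corollary}
\begin{proof} See Section~\ref{pf:ridge}. \end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:valid}}\label{pf:valid}
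\begin{proof}
If $\phi(\theta)\le-1.4$, then $o(\theta)\le-1.35$, and so $|\theta|\le4$.

Put $a^\circ=-2t^{-1/2}\sum_jv_j$, $b^\circ=Ma^\circ/B$ and $\theta^\circ=(a^\circ,b^\circ)$. Then $h_j(\theta^\circ)\le-2$ and $w_i^\pm(\theta^\circ)=-2$. We have $|a^\circ|=2$ and $\E|b^\circ|^2=4\vartheta^2n/B^2=0.04$, so $|b^\circ|\le2$ with probability at least $0.99$. In that case $|\theta^\circ|\le3$ and $o(\theta^\circ)\le-2$.

By Gaussian concentration, $\max_i|M_i|\le3\vartheta\sqrt m$ except with probability $ne^{-2m}\le0.01$. Since $m\le n$, each $w_i^\pm$ is then $11\vartheta\sqrt n$-Lipschitz. The other pieces are $2\sqrt t$-Lipschitz.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{pf:chain}
\begin{proof}
Condition on $M$, on the sequence of noise vectors $z$, and on the internal randomness of the algorithm. Only $v_1,\dots,v_t$ remain random.

\smallskip\noindent\textbf{First Part: Truncated runs.}
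For $0\le j<t$, let \emph{run $j$} be the run of the algorithm on the instance in which $h_{j+1},\dots,h_t$ are deleted. Its $T+1$ points depend only on $v_1,\dots,v_j$. For $j\ge1$, the true run and run $j$ receive the same answers as long as the label in the true run is not a deleted piece. Hence they have the same points up to and including number $\tau_j$.

Let $i>j$, and let $U$ be spanned by the $a$-components of at most $t$ points of run $j$, chosen by their numbers. Given $v_1,\dots,v_j$, the subspace $U$ is fixed, and $v_i$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. The map $v\mapsto|P_Uv|$ is $1$-Lipschitz. Its mean is at most $\sqrt{2t/m}$, which is at most $r/80$ when $C_1$ is large. Concentration on the sphere \cite[Theorem 5.1.4]{Ver18} gives
\[
\PP\big(|P_Uv_i|>r/40\big)\le2e^{-c_0mr^2}\le2d^{-c_0C_1t}
\]
for an absolute constant $c_0>0$. There are at most $t^2(T+1)^t\le t^2d^{2t}$ choices of $(j,i,U)$. So if $C_1$ is large, with probability at least $0.99$,
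\begin{equation}\label{hidden}
|P_Uv_i|\le r/40\quad\text{for all such }(j,i,U).
\end{equation}
Assume \eqref{hidden} from now on. In particular, every point $(a,b)$ of run $j$ with $|a|\le8$ satisfies
\begin{equation}\label{small}
|\ip{v_i}{a}|\le r/5\qquad\text{for all } i>j .
\end{equation}

\smallskip\noindent\textbf{Second Part: Success implies $\mathcal E$.}
Suppose the output satisfies $\phi\le-1.4$. Its norm is at most $4$ by Lemma~\ref{lem:valid}. If $\tau_{t-1}=\infty$, the output is a point of run $t-1$. Then \eqref{small} shows that $h_t$, after its offset, is at least $-1-0.3/t$ there, a contradiction. Hence $\tau_1\le\dots\le\tau_{t-1}<\infty$.

Fix $1\le j<t$. Let $\theta=(a^j,b^j)$, and let $h_i$ be its label, so that $i>j$. We have $h_i(\theta)\le\sqrt t\,|\theta|$. Comparing $h_i$ with $o$ gives
\[
2\sqrt t\,(|\theta|-3)-2.05\le\sqrt t\,|\theta|,
\]
so $|\theta|\le8$. As $\theta$ is a point of run $j$, \eqref{small} now gives
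\[
\phi(\theta)\le h_i(\theta)\le-(j+0.8)/t .
\]
Every piece is at most $\phi(\theta)+0.1/t$ at $\theta$. Applied to $w^\pm_1,\dots,w^\pm_n$, this gives \eqref{floor}. Applied to $h_j$, it gives $\ip{v_j}{a^j}\le-0.7r$.

Let $U=\spn(a^1,\dots,a^{j-1})$. These vectors come from points of run $j-1$, so $|P_Uv_j|\le r/40$ by \eqref{hidden}. Therefore
\[
\dist(a^j,U)\ge|\ip{v_j}{a^j-P_Ua^j}|\ge0.7r-8r/40=r/2,
\]
which completes the proof of \eqref{turns}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:wall}}\label{pf:wall}
\begin{proof}
Condition on $v_1,\dots,v_t$ and on the internal randomness of the algorithm.

\smallskip\noindent\textbf{First Part: Fixing the labels.}
There are $t+2n+1\le2d$ pieces. For a sequence $\omega=(\omega_1,\dots,\omega_{T+1})$ of pieces, define the \emph{scripted run} as follows. At point number $k$, the oracle answers as if the label were $\omega_k$, whether or not that piece attains the maximum. Let $\mathcal E_\omega$ be the event $\mathcal E$ for the scripted run, with the numbers $\tau_j$ read from $\omega$. The true run coincides with the scripted run for its own sequence of labels. Hence
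\[
\PP(\mathcal E)\le(2d)^{T+1}\max_\omega\PP(\mathcal E_\omega)\le e^{dt/16}\max_\omega\PP(\mathcal E_\omega).
\]
It remains to prove that $\PP(\mathcal E_\omega)\le e^{-dt/8}$ for each $\omega$.

\smallskip\noindent\textbf{Second Part: The posterior law of $M$.}
In a scripted run, only two kinds of answers depend on $M$, and both occur at points $(a,b)$ with scripted label $w_i^\pm$. The value is equivalent to the exact measurement $\ip{M_i}{a}$. A draw is equivalent to an observation of $M_i$ with independent $N(0,(\sigma^2/m)I_m)$ noise. Let $T_i$ and $D_i$ be the numbers of such values and draws for row $i$.

Condition on the whole transcript. Each action is a function of the earlier answers, so we can condition on the answers one at a time by the usual Gaussian formulas. It follows that the rows are conditionally independent and Gaussian. The covariance of $M_i$ is $\varsigma_i^2Q_i$, where
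\[
\varsigma_i^{-2}=\vartheta^{-2}+D_im/\sigma^2
\]
and $Q_i$ is the projection on the orthogonal complement of the directions measured exactly for that row. In particular $I-Q_i$ has rank at most $T_i$.

Call row $i$ \emph{light} if $T_i\le4(T+1)/n$ and $D_i\le4N/n$. At least $n/2$ rows are light. By the hypotheses and $n\ge d/2$, a light row satisfies
\begin{equation}\label{light}
T_i\le\frac{t}{4\log d},\qquad \frac{\vartheta^2}2\le\varsigma_i^2\le\vartheta^2 .
\end{equation}

\smallskip\noindent\textbf{Third Part: A small ball estimate.}
The points $(a^j,b^j)$ are determined by the transcript. We may assume that they exist and satisfy \eqref{turns}, since otherwise $\mathcal E_\omega$ fails. Let $A$ be the $(t-1)\times m$ matrix with rows $a^j$. By \eqref{turns},
\[
\det(AA')\ge(r^2/4)^{t-1},\qquad \lambda_{\max}(AA')\le64t .
\]
For a light row, $AA'-AQ_iA'$ is positive semidefinite of rank at most $T_i$. By eigenvalue interlacing,
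\begin{equation}\label{det}
\det\big(I+\varsigma_i^2AQ_iA'\big)
\ge\frac{\det(I+\varsigma_i^2AA')}{(1+64t\varsigma_i^2)^{T_i}}
\ge\frac{(\vartheta^2r^2/8)^{t-1}}{(1+64t\vartheta^2)^{T_i}}
\ge e^{6(t-1)} .
\end{equation}
For the last step, note that $\vartheta^2r^2/8=1250>e^7$. Also $1+64t\vartheta^2=1+640000\,t^4\le d^2$, so by \eqref{light} the last denominator is at most $e^{t/2}\le e^{t-1}$.

Let $Y_i\in\R^{t-1}$ have entries $\ip{M_i}{a^j}-Bb_i^j$. It is conditionally Gaussian with covariance $\Sigma_i=\varsigma_i^2AQ_iA'$. Whatever its mean, $\E e^{-|Y_i|^2/2}\le\det(I+\Sigma_i)^{-1/2}$. So by \eqref{det}, conditionally on the transcript,
\[
\PP\big(\|Y_i\|_\infty\le2\big)\le e^{2(t-1)}\,\E e^{-|Y_i|^2/2}\le e^{-(t-1)} .
\]
Condition \eqref{floor} requires $\|Y_i\|_\infty\le2$ for every row. By conditional independence, its probability is at most $e^{-n(t-1)/2}\le e^{-dt/8}$.
\end{proof}

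\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
\begin{proof}
Suppose that both inequalities in \eqref{tradeoff} fail. We have
\[
\frac{n\sigma^2}{4m\vartheta^2}=\frac{ns^2}{256\cdot10^4\,mt^3},\qquad n\ge d/2,\qquad m\le2C_1t^4\log d .
\]
So for $c$ small enough, the hypotheses of Lemmas~\ref{lem:chain} and~\ref{lem:wall} hold. Consequently, for any offsets,
\begin{equation}\label{fail}
\PP\big(\phi(\text{output})\le-1.4\big)\le0.01+e^{-dt/16}\le0.02 .
\end{equation}
On the event of Lemma~\ref{lem:valid}, the function $\phi$ has a global minimizer in the ball of radius $4$, its minimum is at most $-2$, and $LR/\eps\le8800\,t^{3/2}\sqrt d$. Taking $C=8800$, it is an admissible instance, and success implies $\phi(\text{output})\le-1.5$. The probability in \eqref{fail} is therefore at least $0.49$, a contradiction.

\smallskip\noindent\textbf{Differentiable instances.}
Let the algorithm be value-free, and choose the offsets independently and uniformly in $[0,1/(10t)]$. The bound \eqref{fail} still holds. Condition on everything but the offsets. The draws in a scripted run do not depend on the offsets, so neither do its points. As there are finitely many scripts, all points of the true run lie in a finite set that does not depend on the offsets. Almost surely, no two pieces are tied at any point of this set. We can therefore fix $\delta\in(0,0.1]$ such that, with unconditional probability at least $0.99$, the largest piece exceeds all others by more than $2\delta$ at every point of the true run.

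Let $f_l$ denote the pieces after their offsets, and define
\[
\phi_\delta(\theta)=\E_U\max_l\big(f_l(\theta)+\delta U_l\big),
\]
with the $U_l$ independent and uniform on $[-1,1]$. This function is convex and continuously differentiable. It obeys the same Lipschitz bound as the pieces, and $\phi\le\phi_\delta\le\phi+\delta$. Let its draws be $\nabla\phi_\delta+(z,0)$. Near a point where the margin exceeds $2\delta$ we have $\phi_\delta=\phi$. So the runs on $\phi_\delta$ and $\phi$ agree with probability at least $0.99$.

On the event of Lemma~\ref{lem:valid}, the minimum of $\phi_\delta$ is at most $-1.9$ and is attained in the ball of radius $4$. Success on $\phi_\delta$ then implies $\phi(\text{output})\le-1.4$. The probability in \eqref{fail} is thus at least $0.48$, which is again a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
\begin{proof}
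There are at most $J+H$ iterations, and $\dim V_k\le2t$. So the algorithms open at most $J+H+2tH$ points and request at most $(q+1)N_0(J+H)+2N_1H$ draws. Since $q=O(\Lambda)$, this gives the stated counts.

To prove success, we follow $\log\rho_k(\hat\theta)$. Write $\gamma_k=\phi'(\theta_k)$, so that $|\gamma_k|\le\ell$. For Algorithm~\ref{alg1} put $\Pi_k=I$. At a cut of either algorithm,
\begin{equation}\label{decomp}
g_k=\gamma_k+\Pi_k(G_k-\gamma_k)+e_k,
\end{equation}
where $e_k$ is the finite difference error, and $e_k=0$ in Algorithm~\ref{alg1}. Since $|\theta_k-\mu_k|\le\beta/\ell$, convexity gives
\begin{equation}\label{cvx}
\ip{\gamma_k}{\mu_k-\hat\theta}\ge\phi(\theta_k)-\phi(\hat\theta)-\beta .
\end{equation}
Each $\rho_k$ is $e^{-d|u|^2/2}$ times a log-concave function, so Lemmas~\ref{lem:lc} and~\ref{lem:bl} apply to it.

\smallskip\noindent\textbf{First Part: Regular iterations.}
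By Lemma~\ref{lem:bl}, an average $G$ of at least $N_0$ draws satisfies
\begin{equation}\label{batch}
\E\|G-\gamma_k\|_k^2\le\frac{\E|G-\gamma_k|^2}{d}\le\frac t{64},
\qquad\text{and so}\qquad
\PP\Big(\frac{|G-\gamma_k|}{\sqrt d}>\frac{\sqrt t}4\Big)\le\frac14 .
\end{equation}
Call iteration $k$ \emph{regular} if both of the following hold.
\begin{itemize}
\item The median in Step 2 is within $\sqrt t/4$ of $\|\gamma_k\|_k$.
\item For every orthonormal family, the finite differences at $\theta_k$ with step $\xi_k$ have total Euclidean error at most $\beta$.
\end{itemize}
By \eqref{batch} and Hoeffding's inequality, the first condition fails with probability at most $e^{-q/8}\le0.01/(J+H)$. By Lemma~\ref{lem:fd} and Markov's inequality, the second fails with probability at most $0.01/(J+H)$. Hence all iterations are regular with probability at least $0.98$.

Whether an iteration is regular, and whether it is a tilt or a cut, is decided before $G_k$ is drawn. Let $\E_k$ denote expectation given everything up to that moment, and put
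\[
\Delta_k=\log\rho_{k+1}(\hat\theta)-\log\rho_k(\hat\theta).
\]

\smallskip\noindent\textbf{Second Part: A regular tilt.}
Here $\|\gamma_k\|_k\le1.25\sqrt t$. Split $G_k$ as $\gamma_k+(G_k-\gamma_k)$ and use the Cauchy--Schwarz inequality. Applying Lemma~\ref{lem:lc} to the first term and Lemma~\ref{lem:bl} to the second, we get
\[
\log\int e^{-\eta\ip{G_k}{u-\mu_k}}\rho_k(u)\,du\le12\eta^2\|\gamma_k\|_k^2+\frac{\eta^2|G_k-\gamma_k|^2}{d}.
\]
By \eqref{batch}, the right side has conditional mean at most $19\eta^2t=0.038\eta$. Together with \eqref{cvx}, this gives
\begin{equation}\label{tilt}
\E_k\Delta_k\ge\eta\big(\phi(\theta_k)-\phi(\hat\theta)-0.04\big).
\end{equation}

\smallskip\noindent\textbf{Third Part: A regular cut.}
Here $\|\gamma_k\|_k\ge0.75\sqrt t$. By \eqref{decomp}, \eqref{batch} and Lemma~\ref{lem:bl}, with conditional probability at least $3/4$,
\[
\|g_k\|_k\ge0.75\sqrt t-0.25\sqrt t-\beta\ge0.4\sqrt t .
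\]
In that case Lemma~\ref{lem:lc} shows that $\ip{g_k}{u-\mu_k}\ge\sqrt t/25$ on a set of $\rho_k$-mass at least $1/4$. The normalizing constant in Step 4 is then at most $3/4+1/(4e)\le e^{-1/6}$. It is at most $1$ in every case. So normalization contributes at least $1/8$ to $\E_k\Delta_k$.

Put $X_k=|\ip{\Pi_k(G_k-\gamma_k)}{\hat\theta-\mu_k}|$. By \eqref{decomp} and \eqref{cvx}, we have $\ip{g_k}{\hat\theta-\mu_k}\le X_k+3\beta$. As $75\beta=0.025$, it follows that
\begin{equation}\label{cut}
\E_k\Delta_k\ge0.1-25\,t^{-1/2}\,\E_kX_k .
\end{equation}

\smallskip\noindent\textbf{Fourth Part: The total error of the cuts.}
We claim that
\begin{equation}\label{errsum}
\E\sum_{\text{cuts }k}X_k\le\frac{H\sqrt t}{25000}.
\end{equation}
For Algorithm~\ref{alg1} this follows from $\E_kX_k\le2s/\sqrt{N_1}\le2\cdot10^{-5}\sqrt t$.

For Algorithm~\ref{alg2}, the projection $\Pi_k$ is determined before $G_k$ and $G'_k$ are drawn, and $\Pi_k\mu_k=0$. By Jensen's inequality in $G_k'$,
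\[
\E_kX_k\le\E_k|\ip{\Pi_kW_k}{\hat\theta}| .
\]
If $i<k$ are cuts in the same block, then $\Pi_iW_i\in V_k$. Hence the vectors $\Pi_kW_k$ of a block are mutually orthogonal. Since $|\hat\theta|\le1$, the Cauchy--Schwarz and Bessel inequalities give
\[
\E\sum_{k\in\text{block}}|\ip{\Pi_kW_k}{\hat\theta}|
\le\E\Big(\sum_{k\in\text{block}}|W_k|^2\Big)^{1/2}
\le\Big(\frac{2ts^2}{N_1}\Big)^{1/2}\le\sqrt2\cdot10^{-5}\,t^{3/2}.
\]
As $t\le d\le H$, there are at most $2H/t$ blocks. This proves \eqref{errsum}.

\smallskip\noindent\textbf{Fifth Part: The volume bound.}
Let $\nu$ be the number of iterations completed before the algorithm stops or first meets an iteration that is not regular. The function $\log\rho_\nu$ is Lipschitz on $K$ with constant
\[
\Gamma=d+\eta\sum_{\text{tilts }k<\nu}|G_k|+25\sum_{\text{cuts }k<\nu}|g_k| .
\]
Since $\eta J=H/10$, we have $\E\Gamma\le d+26H(\ell+s+1)$. On the subset $\hat\theta+(K-\hat\theta)/\Gamma$ of $K$, the density $\rho_\nu$ is at least $e^{-2}\rho_\nu(\hat\theta)$. Therefore $\rho_\nu(\hat\theta)\le e^2\Gamma^d/\vol K$. Also $\rho_0(\hat\theta)\ge e^{-d/2}/\vol K$. By Jensen's inequality,
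\begin{equation}\label{budget}
\E\sum_{k<\nu}\Delta_k\le2+\frac d2+d\log\big(d+26H(\ell+s+1)\big)\le\frac H{1000},
\end{equation}
provided that $C_2$ is large enough.

Define the nonnegative random variable
\[
Z=\frac1J\sum_{\text{tilts }k<\nu}\big(\phi(\theta_k)-\phi(\hat\theta)\big)+\frac{\#\{\text{cuts }k<\nu\}}H .
\]
Sum \eqref{tilt} and \eqref{cut} over $k<\nu$, take expectations, and use \eqref{errsum} and \eqref{budget}. This gives
\[
\frac H{10}\,\E Z\le\frac H{1000}+0.04\cdot\frac H{10}+\frac H{1000},
\]
so $\E Z\le0.06$. With probability at least $0.92$, all iterations are regular and $Z<1$. Then fewer than $H$ cuts are made, so the algorithm stops after $J$ tilts. By convexity, its output has value at most $\phi(\hat\theta)+1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ridge}}\label{pf:ridge}
\begin{proof}
For the first claim, rescale so that $\eps=1/2$ and $R=4$. Then $\lambda=1/50$ and $s=0.8s_\lambda$. Add $\lambda|\theta|^2/2$ to the function $\phi$ of Section~\ref{sec:lower}, and let $K$ be the ball of radius $4$. The oracle for the sum can be simulated from the oracle for $\phi$, and the Lipschitz constant on $K$ grows by at most $0.08$. On the event of Lemma~\ref{lem:valid}, the sum is at most $-1.91$ at $\theta^\circ$. A successful output therefore satisfies $\phi\le-1.41$, and we contradict \eqref{fail} as before.

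For the second claim, let $I=\lceil\log_2(2\ell)\rceil$ and $\eps_i=2^{I-i}\eps$. Any $\theta^{(0)}\in K$ is $\eps_0$-optimal. If $\theta^{(i-1)}$ is $2\eps_i$-optimal, strong convexity places $\hat\theta$ within distance $R_i=\min\{2R,2\sqrt{\eps_i/\lambda}\}$ of it. Run Algorithm~\ref{alg2} with accuracy $\eps_i$ on the intersection of $K$ with this ball. The parameters of this run satisfy $\sigma R_i/\eps_i\le2\min\{s,s_\lambda\}$ and $LR_i/\eps_i\le2\ell$. Repeat it $\lceil\log_{10}(10I)\rceil$ times, and let $\theta^{(i)}$ be the output with the smallest value. All $I$ phases succeed with probability at least $0.9$, and the total number of runs is $O(\Lambda^2)$.
\end{proof}

\appendix

\section{Related Work and Algorithms}\label{app:related}

The stochastic proximal gradient method of \cite{AMC15} has an error bound that is the sum of a geometric term and a variance term. It rests on smoothness and strong convexity along the iterates. Atchad\'e, Fort and Moulines \cite{AFM17} treat Monte Carlo gradients for general composite problems, with fixed or growing batches. Fort, Ollier and Samson \cite{FOS19} analyze a version that averages the Monte Carlo estimates across iterations. Both assume a Lipschitz gradient and take step sizes limited by its constant. The number of iterations of such methods grows polynomially with the conditioning, so there is no conflict with Theorem~\ref{thm:lower}.

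Sidford and Zhang \cite{SZ23} run a cutting plane method with approximate gradients. Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ25} observe that only the error in the direction of the minimizer matters, a fact we also use. This gives their bound $\tO(s^2+d)$ for noise of size about $\sigma/\sqrt d$ in every direction. The noise in our hard instance is instead concentrated on $m$ coordinates, and $m$ is only polylogarithmic when $T=\tO(d)$. Their lower bounds combine a reduction from mean estimation with the noiseless lower bound, and so contain no term that grows with both $d$ and $s$.

Paes Leme, Podimata and Schneider \cite{PPS22} use density updates to tolerate corrupted subgradients. Their step size is of order $1/(LR)$, and their regret bound is proportional to $LR$. Our tilt is a step of continuous exponential weights, analyzed in the local norm as in \cite{BE15}. The test that chooses between a tilt and a cut is what removes the polynomial dependence on $L$. Taking finite differences at a randomly perturbed point is a device of Lee, Sidford and Vempala \cite{LSV18}. They also show that $\tO(d^2)$ function values suffice with no gradients at all, which is better than Corollary~\ref{cor:upper} when values are available and $s\gg d$.

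\section{Some Technical Lemmas and Proofs}\label{app:tech}

The first lemma is applied to $\ip{y}{u-\mu_k}$ with $u\sim\rho_k$, which is log-concave because it is a linear image of a log-concave vector.

\begin{lemma}\label{lem:lc}
Let $Y$ be a real log-concave random variable with mean zero and standard deviation $\varsigma$. Then $\PP(Y\ge\varsigma/10)\ge1/4$. If $\varsigma\le1/2$, then $\log\E e^Y\le6\varsigma^2$.
\end{lemma}
\begin{proof}
We may assume that $\varsigma>0$. We use three facts from \cite[Section 5]{LV07}: $\PP(Y\ge0)\ge1/e$; the density of $Y$ is at most $1/\varsigma$; and $\PP(|Y|>x\varsigma)\le e^{1-x}$ for $x\ge0$. The first two give $\PP(Y\ge\varsigma/10)\ge1/e-1/10>1/4$. The third gives $\E|Y|^j\le e\,j!\,\varsigma^j$. Hence $\E e^Y\le1+e\varsigma^2/(1-\varsigma)\le1+6\varsigma^2$.
\end{proof}

\begin{lemma}\label{lem:bl}
Let $u$ have a density equal to $e^{-d|u|^2/2}$ times a log-concave function, and let $\mu$ be its mean. Then for every $y\in\R^d$,
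\[
\operatorname{Var}\ip yu\le\frac{|y|^2}d,\qquad \log\E e^{\ip y{u-\mu}}\le\frac{|y|^2}{2d}.
\]
\end{lemma}
\begin{proof}
The first bound is the Brascamp--Lieb inequality \cite{BL76} for a linear function. It also applies to every exponential tilt of the density. So the function $x\mapsto\log\E e^{x\ip y{u-\mu}}$ has second derivative at most $|y|^2/d$. This function and its first derivative vanish at $0$, which gives the second bound.
\end{proof}

\begin{lemma}\label{lem:fd}
Let $\phi$ be convex and $\ell$-Lipschitz on $\mu+[-2\delta,2\delta]^d$. Let $\theta$ be uniform on $\mu+[-\delta,\delta]^d$, and let $0<\xi\le\delta/\sqrt d$. There is a function $F\ge0$ with $\E F(\theta)\le d^{5/2}\ell\xi/\delta$ such that, for every $\gamma\in\partial\phi(\theta)$ and every orthonormal family $\{v\}$,
\[
\sum_v\Big(\frac{\phi(\theta+\xi v)-\phi(\theta)}\xi-\ip\gamma v\Big)^2\le F(\theta)^2 .
\]
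\end{lemma}
\begin{proof}
Let $h=\xi\sqrt d$, let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and define
\[
\Omega(\theta)=\sum_{i=1}^d\big[\phi(\theta+h\mathbf e_i)+\phi(\theta-h\mathbf e_i)-2\phi(\theta)\big].
\]
For an $\ell$-Lipschitz function $\psi$ of one variable,
\[
\int_{-\delta}^{\delta}\big[\psi(x+h)+\psi(x-h)-2\psi(x)\big]dx
=\Big(\int_{\delta-h}^{\delta}-\int_{-\delta-h}^{-\delta}\Big)\big[\psi(x+h)-\psi(x)\big]dx\le2\ell h^2 .
\]
Hence $\E\Omega(\theta)\le d\ell h^2/\delta$.

The function $D(y)=\phi(\theta+y)-\phi(\theta)-\ip\gamma y$ is convex and nonnegative, and its values at the points $\pm h\mathbf e_i$ sum to $\Omega(\theta)$. So $D\le\Omega(\theta)$ on the convex hull of these points, which contains the Euclidean ball of radius $\xi$. Each term in the statement is therefore at most $(\Omega(\theta)/\xi)^2$, and we may take $F=\sqrt d\,\Omega/\xi$.
\end{proof}

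\end{document}
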